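\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assn}{Assumption}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Is Misspecification Harmless?\\ An Impossibility Theorem for\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a static decision problem, a well-chosen model with one parameter per action leads to optimal long-run behavior whatever the truth may be. We show that this guarantee breaks down in dynamic problems. We consider finite, communicating Markov decision processes with logit-type payoff shocks, a positive discount factor, and generic payoffs. In each state, some action has unknown transition probabilities on a known support. If a subjective model has, for every possible truth, a Berk-Nash equilibrium with correct action values, then it contains every possible truth. This holds even if the model is designed for the agent's particular payoffs. If each state also offers an action with known transitions, the same conclusion follows from optimal behavior alone. The result has a quantitative form, and it extends to fully forward-looking Bayesian learning with any prior whose support is the model, without identification or convergence assumptions.
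\end{abstract}

\section{Introduction}

A large literature describes the long-run behavior of agents who learn with a wrong model (e.g., Nyarko, 1991; Esponda and Pouzo, 2016; Esponda, Pouzo and Yamamoto, 2021; Fudenberg, Lanzani and Strack, 2021). The usual defense of such models is parsimony: a simple model can omit a great deal and still capture what the decision requires. In static problems this defense is a theorem. An exponential family whose sufficient statistic is the payoff recovers the expected payoff under any true distribution. The same fact underlies pseudo-maximum likelihood estimation (Gourieroux, Monfort and Trognon, 1984).

Esponda and Pouzo (2015) extend Berk-Nash equilibrium to Markov decision processes (MDPs). Their Proposition 1 shows that equilibrium reproduces the solution of the true MDP when the agent's model is correctly specified and strongly identified. This gives a learning justification for rational expectations in dynamic programming. We ask how much of correct specification the justification needs.

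To fix ideas, consider the owner of a machine that can be in one of $n$ conditions. She can rebuild it, which returns it to condition $1$. Or she can operate it, in which case the next condition $s'$ is drawn from an unknown distribution $Q(\cdot\mid s)$ and she earns $\pi(s,s')$. Her payoffs are subject to small logit shocks. With value function $V$ and discount factor $\delta$, operating is worth
\begin{equation}\label{eq:intro}
v(s)=\sum_{s'}Q(s'\mid s)\{\pi(s,s')+\delta V(s')\}.
\end{equation}
There are $n(n-1)$ unknown probabilities, but her choices depend only on the $n$ numbers in (\ref{eq:intro}). If $\delta=0$, the $n$-parameter model $Q_\theta(s'\mid s)\propto\exp\{\theta_s\pi(s,s')\}$ gets these numbers right for every $Q$. If $\delta>0$, one might add the model's own continuation value to the exponent, or look for a cleverer family tailored to $\pi$ and $\delta$. For generic payoffs, every such attempt fails. A model that guarantees optimal behavior needs all $n(n-1)$ parameters.

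We call a model \emph{harmless} at a given truth if it has a Berk-Nash equilibrium in which the agent's action values are correct. When each state offers an action with known transitions, such as rebuilding, this is equivalent to optimal behavior. We work throughout with finite, communicating MDPs with smooth payoff shocks, and we obtain four results.

First, we characterize the models that are harmless at every truth (Theorem \ref{thm:char}). They are the models closed under \emph{Bellman tilts}. A Bellman tilt shifts the distribution at one state-action pair toward the outcomes that the agent currently values most.

Second, we prove the impossibility theorem (Theorem \ref{thm:main}). Suppose that $\delta>0$, that there is uncertainty in every state, and that payoffs satisfy an explicit generic condition. If a model contains one point of a connected open set of truths and is harmless throughout that set, then it contains the whole set. The model can be any compact set of transition functions. Quantitatively, on interior regions where the model contains at least one truth, its worst Kullback-Leibler misfit is at most a constant times its worst error in values. The constant does not depend on the model.

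Third, under the same conditions, we find the rate at which misspecification turns into error (Theorem \ref{thm:rate}). On compact sets of generic truths, a model that contains one truth and misses another by a distance $r$ makes an error of order at least $r^{5/3}$ at some truth in the surrounding region. With full supports, and with enough states relative to actions, this exponent is attained.

Fourth, the impossibility theorem holds for the learning process itself (Theorem \ref{thm:learn}). The agent may experiment optimally, and neither her beliefs nor her behavior need converge.

The logic is as follows. For the likelihood to match the value of an action, the model must allow the corresponding tilt. But tilting at one pair changes the value function, and therefore changes the direction in which the other pairs must be tilted. Tilting at one pair, then at a second, and then reversing the two moves in the same order does not return to the starting point. A harmless model must contain the point that is reached. We show that such moves lead everywhere. In static problems the tilts commute, and they trace out an exponential family.

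The closest antecedents are in statistics. Gourieroux, Monfort and Trognon (1984) characterize the likelihoods that estimate a conditional mean consistently under misspecification, and Komunjer (2005) does so for quantiles. Theorem \ref{thm:char} is an analogue for the solution of a Bellman equation. It is known that a system of moment conditions need not integrate to an objective function; see Fissler and Ziegel (2016) and, for temporal-difference learning, Barnard (1993). A failure of integrability leaves open the possibility that some additional parameters would repair it. Theorem \ref{thm:main} shows that, for likelihoods in our setting, nothing short of all of them does.

In reinforcement learning, Farahmand, Barreto and Nikovski (2017) and Grimm et al.\ (2020) argue for fitting models by their implications for values. Grimm et al.\ (2020, Proposition 3) and Dann, Mansour and Mohri (2026) give particular model classes in which maximum likelihood selects the wrong member. Our theorem applies to every class. Batra (2026) and Letcher et al.\ (2026) study when optimal actions or values for a family of reward functions identify the transitions. We fix a single reward function, for which they are typically far from identified. In economics, Spiegler (2020) characterizes the causal misperceptions that leave average forecasts unbiased, and Satpathy (2026) studies the losses from coarse Q-learning in MDPs.

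Several of our tools are borrowed. Bellman tilts resemble the universal least favorable submodels of van der Laan and Gruber (2016). The idea that a condition on nearest points forces a closed set to be invariant under vector fields and their brackets is due to Bony (1969). The passage from choice probabilities to values is the inversion of Hotz and Miller (1993). The new steps are a quantitative propagation inequality for Berk-Nash equilibrium, in which the weights on the data are endogenous and beliefs may be mixed, and a proof that Bellman tilts generate every direction at every truth.

Sections \ref{sec:mdp} and \ref{sec:smdp} set up the problem and give the characterization. Section \ref{sec:ex} contains examples. Section \ref{sec:imp} presents the impossibility theorem and the rate, and Section \ref{sec:learn} treats learning.

\section{Markov Decision Processes}\label{sec:mdp}

There is a finite set $\bS$ of $n$ states, and a finite nonempty set $\Gamma(s)$ of actions in each state $s$. Let $\bG$ be the set of feasible pairs $g=(s,x)$, and write $s_g$ for the state in pair $g$. A transition function $Q$ assigns a distribution $Q_g\in\Delta(\bS)$ to each pair. The payoff from pair $g$ when the next state is $s'$ is $\pi_g(s')$. We treat $Q_g$ and $\pi_g$ as vectors in $\bR^{\bS}$. The discount factor is $\delta\in[0,1)$. The symbols $\|\cdot\|$ and $|\cdot|$ denote the sup norm and the Euclidean norm.

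As in Rust (1987), before choosing the agent observes additive payoff shocks $(\varepsilon_x)_x$. They have a known distribution, are drawn independently each period, and do not affect transitions. Let $\Psi_s(z)=E\max_{x\in\Gamma(s)}(z_x+\varepsilon_x)$. We assume that $\Psi_s$ is real analytic, that its partial derivatives are positive, and that its Hessian is positive definite on vectors whose entries sum to zero. Logit shocks of any scale $\nu>0$, for which $\Psi_s(z)=\nu\ln\sum_xe^{z_x/\nu}$, have these properties.

Action values $v\in\bR^{\bG}$ determine state values and choice probabilities by
\[
\Psi(v)(s)=\Psi_s(v(s,\cdot)),\qquad \sigma[v](\cdot\mid s)=\nabla\Psi_s(v(s,\cdot)).
\]
The map $\Psi$ is nonexpansive in the sup norm. Hence the Bellman equation
\begin{equation}\label{eq:bellman}
v_g=Q_g\cdot\bigl(\pi_g+\delta\Psi(v)\bigr),\qquad g\in\bG,
\end{equation}
has a unique solution $v^Q$. We write
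\[
V^Q=\Psi(v^Q),\qquad w^Q_g=\pi_g+\delta V^Q,\qquad \sigma^Q=\sigma[v^Q].
\]
Thus $w_g^Q(s')$ is the total value of outcome $s'$ after pair $g$, and $\sigma^Q$ is the optimal strategy.

\begin{defn}
Fix a nonempty set $\bU\subseteq\bG$ of \textbf{uncertain pairs} and, for each $g\in\bU$, a set $\bS_g\subseteq\bS$ with at least two elements. Fix a known distribution for each pair outside $\bU$. The set $\bT$ of \textbf{possible truths} consists of the transition functions that equal the known distributions outside $\bU$ and for which $Q_g$ has support $\bS_g$ for each $g\in\bU$.
\end{defn}

The set $\bT$ is a product of open simplices, of dimension $N=\sum_{g\in\bU}(\#\bS_g-1)$. Its closure is $\bar\bT$. Openness and Lebesgue measure are understood relative to $\bT$. The case in which nothing is known is $\bU=\bG$ and $\bS_g=\bS$.

We assume full communication: under truths in $\bT$, every state can be reached from every other. A fully mixed strategy $\sigma$ and a truth $Q\in\bT$ then have a unique stationary distribution $m(\sigma,Q)$ on $\bG$, which is positive and smooth in $(\sigma,Q)$. Let $m^Q=m(\sigma^Q,Q)$. Because every pair is tried, none of the errors studied below is due to a lack of experimentation.

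\begin{defn}
The MDP has \textbf{default actions} if every state $s$ has an action $x$ with $(s,x)\notin\bU$.
\end{defn}

Restarting a project and leaving it idle are typical defaults. We assume default actions only where we say so.

\begin{lem}\label{lem:basic}
(i) The map $Q\mapsto v^Q$ is real analytic on $\bar\bT$, boundary included.

(ii) For all $Q,R\in\bar\bT$,
\[
(1-\delta)\|v^Q-v^R\|\le\max_{g\in\bU}\bigl|(Q_g-R_g)\cdot w_g^Q\bigr|\le(1+\delta)\|v^Q-v^R\|.
\]

(iii) There is a constant $C$ such that $\|\sigma^Q-\sigma^R\|\le C\|v^Q-v^R\|$ on $\bar\bT$. With default actions, also $\|v^Q-v^R\|\le C\|\sigma^Q-\sigma^R\|$.
\end{lem}
\begin{proof}See the Appendix.\end{proof}

\section{Subjective Models}\label{sec:smdp}

\subsection{Setup}

\begin{defn}
A \textbf{model} is a compact set $\cQ\subseteq\bar\bT$ that contains at least one point of $\bT$. It is \textbf{saturated} if $\cQ=\bar\bT$.
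\end{defn}

This includes every family $\{Q_\theta\}$ that is regular in the sense of Esponda and Pouzo (2015) and respects what the agent knows. The model may depend on the payoffs, the shock distribution, and the discount factor. It cannot depend on the truth.

For a belief $\mu\in\Delta(\cQ)$, let $\bar Q_\mu=\int R\,\mu(dR)$. For $Q\in\bT$ and a positive $m\in\Delta(\bG)$, the weighted Kullback-Leibler divergence is
\[
K_Q(m,R)=\sum_{g\in\bU}m(g)\,\KL(Q_g,R_g),\qquad
\KL(Q_g,R_g)=\sum_{s'\in\bS_g}Q_g(s')\ln\frac{Q_g(s')}{R_g(s')}.
\]
It is finite exactly when $R\in\bT$. Its minimizers over $\cQ$ therefore lie in $\bT$.

\subsection{Equilibrium}

The next definition is that of Esponda and Pouzo (2015), with payoff shocks added.

\begin{defn}
A \textbf{Berk-Nash equilibrium} at the truth $Q\in\bT$ is a triple $(\sigma,m,\mu)$ such that $\sigma=\sigma^{\bar Q_\mu}$, $m=m(\sigma,Q)$, and $\mu$ is concentrated on $\arg\min_{R\in\cQ}K_Q(m,R)$.
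\end{defn}

An equilibrium exists by their fixed-point argument. The first two conditions make $m$ a continuous positive function of $\mu$. The set of minimizers is nonempty, compact, and upper hemicontinuous in $m$. The Kakutani-Fan-Glicksberg theorem then applies on $\Delta(\cQ)$.

\begin{defn}
A model is \textbf{harmless} at $Q\in\bT$ if some equilibrium at $Q$ has $v^{\bar Q_\mu}=v^Q$. Its \textbf{error} and its \textbf{misfit} at $Q$ are
\[
e(Q)=\inf_{\text{equilibria at }Q}\|v^{\bar Q_\mu}-v^Q\|,\qquad
\kappa(Q)=\min_{R\in\cQ}K_Q(m^Q,R).
\]
\end{defn}

The error refers to the best equilibrium, so a lower bound on it applies to all equilibria. The misfit is zero if and only if $Q\in\cQ$. With default actions, Lemma \ref{lem:basic}(iii) shows that a model is harmless at $Q$ if and only if the optimal strategy $\sigma^Q$ is an equilibrium strategy. In that case $e(Q)$ is also, up to constant factors, the distance from $\sigma^Q$ to the set of equilibrium strategies.

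\subsection{Harmless models}

\begin{defn}
The \textbf{Bellman tilt} at $g\in\bU$ is the vector field $Y_g$ on $\bT$ that leaves all other pairs unchanged and moves $Q_g$ according to
\begin{equation}\label{eq:tilt}
\dot Q_g(s')=Q_g(s')\bigl(w_g^Q(s')-v_g^Q\bigr).
\end{equation}
\end{defn}

The rates $\dot Q_g(s')/Q_g(s')$ are bounded, so trajectories stay in $\bT$ for all positive and negative times.

\begin{thm}\label{thm:char}
For any model $\cQ$, the following are equivalent.

(a) The model is harmless at every $Q\in\bT$.

(b) At every $Q\in\bT$, every equilibrium has $v^{\bar Q_\mu}=v^Q$.

(c) Every trajectory of a Bellman tilt that meets $\cQ$ is contained in $\cQ$.
\end{thm}
\begin{proof}See the Appendix.\end{proof}

Under (c), a best fit cannot be improved by tilting. The resulting first-order conditions say that its action values solve the true Bellman equation. For the converse, we show that at a truth where values are nearly correct, the misfit can grow only slowly as the truth is tilted. If the model is harmless, a misfit of zero must remain zero.

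\section{Examples}\label{sec:ex}

\subsection{Static problems}

Suppose that $\delta=0$, or that every $V^Q$ is constant on each $\bS_g$. The second case arises when outcomes affect current payoffs but not future opportunities. Then $w_g^Q$ equals $\pi_g$ plus a constant on $\bS_g$. For any $R^0\in\bT$, the family
\[
R_g(s')\propto R_g^0(s')\exp\{\theta_g\pi_g(s')\},\qquad \theta\in\bR^{\bU},
\]
is closed under Bellman tilts. So is its closure, by continuity of the flows. By Theorem \ref{thm:char}, one parameter per uncertain pair is harmless at every truth, however many outcomes there are.

\subsection{A single uncertain transition}

Suppose that $\bU=\{g\}$, as for a worker who knows how every job evolves but does not know the distribution of offers. There is only one Bellman tilt. The closure of any one of its trajectories is harmless at every truth, for any $\delta$. So forward-looking behavior does not by itself rule out a parsimonious harmless model.

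\subsection{Machine replacement}

In the example of the Introduction, operating is uncertain in each of the $n$ states and rebuilding is a default action. Here $n$ parameters are enough to \emph{represent} the correct values. For each $g\in\bU$, let $R_g$ range over a continuous curve that visits all vertices of $\Delta(\bS)$. Given any truth $Q$, the intermediate value theorem provides a point on each curve with $R_g\cdot w_g^Q=v_g^Q$. Then $v^R=v^Q$ by Lemma \ref{lem:basic}(ii). The difficulty is that the likelihood need not select this $R$. The next section shows that no other choice of curves, or of any unsaturated model, removes the difficulty when $\delta>0$ and payoffs are generic.

\section{Impossibility}\label{sec:imp}

\subsection{The main result}

Imagine that the agent could choose the outcome of every uncertain pair. Her state values would be the unique fixed point $V^*$ of the contraction $T^*V=\Psi(v^*(V))$, where
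\[
v^*_g(V)=\begin{cases}\max_{s'\in\bS_g}\{\pi_g(s')+\delta V(s')\}&\text{if }g\in\bU,\\ Q_g\cdot(\pi_g+\delta V)&\text{if }g\notin\bU.\end{cases}
\]

\begin{assn}\label{A}
(i) $\delta>0$. (ii) Every state has an uncertain pair. (iii) For each $g\in\bU$, the vector $\pi_g+\delta V^*$ has a unique maximizer on $\bS_g$.
\end{assn}

Part (iii) is generic when $\delta>0$. Take any payoffs and add a constant $b(s)$ to all payoffs in state $s$. The new fixed point $V$ satisfies $b=V-T^*V$. A tie requires $V$ to lie in one of finitely many hyperplanes, which do not depend on $b$. Their images under the Lipschitz map $V\mapsto V-T^*V$ are null. So (iii) holds for almost every $b\in\bR^{\bS}$.

The key fact concerns the Lie brackets of the tilts. The bracket $[Y_g,Y_h]$ is the direction of the net displacement when small tilts at $g$ and $h$ are applied and then reversed in the same order. We count the tilts themselves as brackets of length one.

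\begin{lem}\label{lem:brackets}
Under Assumption \ref{A}, the iterated brackets of the Bellman tilts span the tangent space at every point of $\bT$. The set $\bT^*$ where brackets of length at most three suffice is open and has full measure.
\end{lem}
\begin{proof}See the Appendix.\end{proof}

We avoid computing the brackets at a general truth. Instead we run all the tilts forward together. Values rise monotonically to $V^*$, and the uncertain transitions become nearly deterministic. There, one term in the brackets of length three dominates all the others, and it forces them to span. Analyticity carries the conclusion back to the starting point.

A \textbf{test region} is a pair $(\cO,\cC)$, where $\cO$ is a connected open set whose closure lies in $\bT$ and $\cC\subset\cO$ is nonempty and compact.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{A} holds.

(i) If a model contains a point of a connected open set $\cO\subseteq\bT$ and is harmless at every $Q\in\cO$, then it contains $\cO$. In particular, a model is harmless at every possible truth if and only if it is saturated.

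(ii) For every test region $(\cO,\cC)$ there is a constant $C$ such that every model satisfies
\begin{equation}\label{eq:harnack}
\sup_{Q\in\cC}\kappa(Q)\le C\Bigl(\inf_{Q\in\cC}\kappa(Q)+\sup_{Q\in\cO}e(Q)\Bigr).
\end{equation}
\end{thm}
\begin{proof}See the Appendix.\end{proof}

With default actions, part (i) is a converse to the benchmark result of Esponda and Pouzo (2015). The rational-expectations strategy is an equilibrium at all truths only if the model is correctly specified at all truths. The set $\cO$ can be arbitrarily small. Thus a lower-dimensional model cannot even be harmless under all small perturbations of one of its own members in $\bT$.

Part (ii) rules out near misses. Let
\[
r(\cQ)=\max_{Q\in\cC}\min_{R\in\cQ}\|Q-R\|.
\]
If $\cQ$ meets $\cC$, then (\ref{eq:harnack}) and Pinsker's inequality give $\sup_{\cO}e\ge c\,r(\cQ)^2$ for a constant $c>0$. A model with few parameters can therefore be accurate only by winding through the whole region.

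\begin{cor}\label{cor}
Suppose Assumption \ref{A} holds, and let $(\cO,\cC)$ be a test region in which $\cC$ has nonempty interior. There is $c>0$ with the following property. If a model meets $\cC$ and is the image of $[0,1]^d$ under an $L$-Lipschitz map, with $d<N$ and $L\ge1$, then $\sup_{\cO}e\ge c\,L^{-2d/(N-d)}$.
\end{cor}
\begin{proof}
Let $r=r(\cQ)$. Then $0<r\le1$, because $\cQ$ is a null set. The model is covered by at most $(2L/r)^d$ balls of radius $r$, so $\cC$ is covered by as many balls of radius $2r$. Comparing volumes gives $r^{N-d}\ge c'L^{-d}$. Now use $\sup_{\cO}e\ge c\,r^2$.
\end{proof}

\subsection{The cost of misspecification}

A model tailored to the decision problem cannot eliminate the error, but it can reduce it. The next result says by how much.

\begin{thm}\label{thm:rate}
Suppose Assumption \ref{A} holds, and let $(\cO,\cC)$ be a test region with $\cC\subset\bT^*$. There are constants $c,C>0$ such that:

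(i) Every model that meets $\cC$ has $\sup_{\cO}e\ge c\,r(\cQ)^{5/3}$.

(ii) Suppose also that $\cC$ has nonempty interior, that $\bS_g=\bS$ for all $g\in\bU$, and that $n(n-1)/2>\#\bU$. For every sufficiently small $r>0$, there is a model that meets $\cC$, has $r(\cQ)\ge r$, and satisfies $\|v^{\bar Q_\mu}-v^Q\|\le C\,r^{5/3}$ in every equilibrium at every $Q\in\bT$.
\end{thm}
\begin{proof}See the Appendix.\end{proof}

For the machine, the counting condition in (ii) is $n\ge4$. To see where the exponent comes from, note that a truth at distance $r$ from the model has misfit of order at least $r^2$. It can be reached from the model by tilting for a time of order $r^{1/3}$, and along the way the misfit accumulates at a rate of the order of the error. The error must therefore be of order at least $r^2/r^{1/3}$.

\begin{rem}
The condition on the Hessian of $\Psi_s$ is used only to pass from behavior to values in Lemma \ref{lem:basic}(iii). Theorems \ref{thm:char}--\ref{thm:rate}, which concern values, also hold when $\Psi_s(z)=\sum_x\sigma(x\mid s)z_x$ for a fixed fully mixed $\sigma$. So the obstacle is already present in the evaluation of a single strategy, without payoff shocks.
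\end{rem}

\section{Bayesian Learning}\label{sec:learn}

A negative result about equilibrium need not apply to learning. Behavior may fail to converge. Moreover, Esponda and Pouzo (2015) show that a patient agent can have steady states that are not equilibria, because the value of experimentation can be negative. We now show that neither possibility offers an escape from Theorem \ref{thm:main}.

Let the agent have a prior $\mu_0$ whose support is the model $\cQ$. Write $B(g,s',\mu)$ for the posterior after observing $s'$ following $g$. Her action values are the unique bounded solution of
\begin{equation}\label{eq:bayes}
\hat v_g(\mu)=\sum_{s'}\bar Q_{\mu,g}(s')\Bigl\{\pi_g(s')+\delta\,\Psi\bigl(\hat v(B(g,s',\mu))\bigr)(s')\Bigr\},
\end{equation}
where terms of probability zero are omitted. At date $t$ she has posterior $\mu_t$ and uses the optimal strategy $\sigma_t=\sigma[\hat v(\mu_t)]$. Let $\Var(\mu)=\int|R-\bar Q_\mu|^2\mu(dR)$. Whatever its sign, the value of experimentation is of second order in the dispersion of beliefs.

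\begin{lem}\label{lem:exp}
There is a constant $C$, independent of the model, such that $\|\hat v(\mu)-v^{\bar Q_\mu}\|\le C\,\Var(\mu)$ for every belief $\mu$.
\end{lem}
\begin{proof}See the Appendix.\end{proof}

Fix the prior and the initial state. For each truth $Q\in\bT$, define
\[
e_v(Q)=\operatorname*{ess\,inf}\ \limsup_{t\to\infty}\frac1t\sum_{j<t}\|\hat v(\mu_j)-v^Q\|,\qquad
e_\sigma(Q)=\operatorname*{ess\,inf}\ \limsup_{t\to\infty}\frac1t\sum_{j<t}\|\sigma_j-\sigma^Q\|.
\]
The essential infimum is over histories generated by $Q$. Thus the agent is credited with any long-run accuracy that she attains with positive probability.

\begin{thm}\label{thm:learn}
Suppose Assumption \ref{A} holds.

(i) If $Q\in\cQ\cap\bT$, then $\hat v(\mu_t)\to v^Q$ and $\sigma_t\to\sigma^Q$ almost surely.

(ii) For every test region, (\ref{eq:harnack}) holds with $e_v$ in place of $e$. With default actions, it also holds with $e_\sigma$ in place of $e$. The constant does not depend on the model or the prior.

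(iii) Suppose there are default actions, and let $\cO\subseteq\bT$ be a connected open set that meets $\cQ$. Then $e_\sigma(Q)=0$ for all $Q\in\cO$ if and only if $\cO\subseteq\cQ$.
\end{thm}
\begin{proof}See the Appendix.\end{proof}

Take $\cO=\bT$ in part (iii). A Bayesian learns to act optimally at every truth only if her prior has full support, in which case she learns the entire transition function. Under these assumptions, a prior cannot be designed to learn just what is needed for the decision.

\section{Conclusion}

In static problems, a parsimonious model can be guaranteed to produce the right decision. In the dynamic problems covered by Assumption \ref{A}, only the saturated model can be guaranteed to produce the right values, and with default actions only it can be guaranteed to produce the right behavior. The cause lies in fitting by likelihood, since small models are capable of representing the right values.

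The results have two limits. First, the truth ranges over an open subset of $\bT$. If the agent correctly knows restrictions that link different pairs, as in linear-quadratic problems, smaller harmless models may exist. Second, our conclusions about behavior use payoff shocks and default actions. We have not determined whether optimal behavior alone forces saturation without them.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barnard, E. (1993). Temporal-difference methods and Markov models. \emph{IEEE Transactions on Systems, Man, and Cybernetics} 23, 357--365.
\item Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.
\item Bella\"iche, A. (1996). The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}, Birkh\"auser, 1--78.
\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics} 37, 51--58.
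\item Bony, J.-M. (1969). Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Annales de l'Institut Fourier} 19, 277--304.
\item Dann, C., Y. Mansour and M. Mohri (2026). Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.
\item Esponda, I. and D. Pouzo (2015). Equilibrium in misspecified Markov decision processes. arXiv:1502.06901. Revised version in \emph{Theoretical Economics} 16 (2021), 717--757.
\item Esponda, I. and D. Pouzo (2016). Berk-Nash equilibrium: A framework for modeling agents with misspecified models. \emph{Econometrica} 84, 1093--1130.
\item Esponda, I., D. Pouzo and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory} 195, 105260.
\item Farahmand, A., A. Barreto and D. Nikovski (2017). Value-aware loss function for model-based reinforcement learning. \emph{AISTATS}.
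\item Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44, 1680--1707.
\item Fudenberg, D., G. Lanzani and P. Strack (2021). Limit points of endogenous misspecified learning. \emph{Econometrica} 89, 1065--1098.
\item Gourieroux, C., A. Monfort and A. Trognon (1984). Pseudo maximum likelihood methods: Theory. \emph{Econometrica} 52, 681--700.
\item Grimm, C., A. Barreto, S. Singh and D. Silver (2020). The value equivalence principle for model-based reinforcement learning. \emph{NeurIPS}. arXiv:2011.03506.
\item Hotz, V. J. and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.
\item Jean, F. (2014). \emph{Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning}. Springer.
\item Komunjer, I. (2005). Quasi-maximum likelihood estimation for conditional quantiles. \emph{Journal of Econometrics} 128, 137--164.
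\item Letcher, A., M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster and O. Richardson (2026). Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173.
\item Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. \emph{Journal of the Mathematical Society of Japan} 18, 398--404.
\item Nagel, A., E. M. Stein and S. Wainger (1985). Balls and metrics defined by vector fields I: Basic properties. \emph{Acta Mathematica} 155, 103--147.
\item Nyarko, Y. (1991). Learning in mis-specified models and the possibility of cycles. \emph{Journal of Economic Theory} 55, 416--427.
\item Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. \emph{Econometrica} 55, 999--1033.
\item Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.
\item Spiegler, R. (2020). Can agents with causal misperceptions be systematically fooled? \emph{Journal of the European Economic Association} 18, 583--617.
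\item van der Laan, M. and S. Gruber (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{International Journal of Biostatistics} 12, 351--378.
\end{list}

\appendix
\section*{Appendix}

Constants $c,C>0$ may change from line to line. They depend on the primitives and on the sets of truths under consideration, but never on the model or the prior.

All solutions of (\ref{eq:bellman}) and (\ref{eq:bayes}) are bounded by $(\|\pi\|+\|\Psi(0)\|)/(1-\delta)$. Hence all choice probabilities are at least some $\underline\sigma>0$. For strategies with this lower bound, and for $Q$ in a compact subset of $\bT$, the vector $\ln m(\sigma,Q)$ is bounded and Lipschitz in $(\sigma,Q)$. For such $m$, Pinsker's inequality gives $K_Q(m,R)\ge c\,|Q-R|^2$ for all $R\in\bar\bT$.

A \emph{tilt path} of duration $\ell$ is an absolutely continuous curve $(Q(t))_{t\in[0,\ell]}$ with $\dot Q=\sum_{g\in\bU}\lambda_g(t)Y_g(Q)$ and $\sum_g|\lambda_g(t)|\le1$. We use four standard facts about a finite family of real analytic vector fields, stated here for the tilts.

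\begin{itemize}
\item[(F1)] The dimension of the span of all iterated brackets is constant along every trajectory of $\sum_gY_g$ (Nagano, 1966).
\item[(F2)] If the brackets span at every point of a connected open set $\cO$, then any two points of a compact $\cC\subset\cO$ are joined by a tilt path in $\cO$, with duration bounded uniformly over the pair (the Chow-Rashevskii theorem; Jean, 2014, Chapter 1).
\item[(F3)] If brackets of length at most three span at every point of a compact $\cC\subset\cO$, then there are $r_0,C>0$ such that each $Q\in\cC$ is joined to each $R$ with $\|Q-R\|\le r_0$ by a tilt path in $\cO$ of duration at most $C\|Q-R\|^{1/3}$ (Nagel, Stein and Wainger, 1985).
\item[(F4)] Suppose that at $Q^0$ the brackets of length at most three span, but those of length at most two do not. Then there are smooth coordinates $z_1,\dots,z_N$ centered at $Q^0$ and weights $\omega_i\in\{1,2,3\}$, with $\omega_N=3$, such that for small $\rho$ we have $|Y_gz_i|\le C\rho^{\omega_i-1}$ on the box $\{|z_j|\le\rho^{\omega_j}\text{ for all }j\}$ (privileged coordinates; Bella\"iche, 1996; Jean, 2014, Chapter 2).
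\end{itemize}

\medskip\noindent\textbf{Proof of Lemma \ref{lem:basic}.}
(ii) Subtracting the two Bellman equations gives
\[
v_g^Q-v_g^R=(Q_g-R_g)\cdot w_g^Q+\delta R_g\cdot(V^Q-V^R).
\]
The first term on the right vanishes outside $\bU$. The second is at most $\delta\|v^Q-v^R\|$ in absolute value. Both inequalities follow.

(i) By (ii), $v^Q$ is continuous. The derivative in $v$ of the right side of (\ref{eq:bellman}) is $\delta$ times a stochastic matrix. So the analytic implicit function theorem applies at each point of $\bar\bT$.

(iii) The first inequality holds because $\sigma[\cdot]$ is smooth. For the second, let $\beta_g^Q=v_g^Q-V^Q(s_g)$. In state $s$, both $\beta^Q$ and $\sigma^Q$ depend only on the projection of $v^Q(s,\cdot)$ onto the zero-sum vectors. On bounded sets of such vectors $\Psi_s$ is strongly convex, so the projection is a Lipschitz function of the gradient. Hence $\|\beta^Q-\beta^R\|\le C\|\sigma^Q-\sigma^R\|$. If $g$ is a default pair in state $s$, then
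\[
V^Q(s)-V^R(s)=\delta Q_g\cdot(V^Q-V^R)-(\beta_g^Q-\beta_g^R).
\]
Thus $(1-\delta)\|V^Q-V^R\|\le\|\beta^Q-\beta^R\|$, and the claim follows from $v_g=\beta_g+V(s_g)$. $\square$

\medskip

The next two claims drive all the lower bounds. Given $A\ge1$ and $\eta\in(0,1]$, say that the model is \emph{$(A,\eta)$-accurate} at $Q$ if some $\mu\in\Delta(\cQ)$ satisfies
\begin{equation}\label{eq:acc}
\int K_Q(m^Q,R)\,\mu(dR)\le(1+A\eta)\kappa(Q)+A\eta^2,\qquad
\|v^{\bar Q_\mu}-v^Q\|\le A(\eta+\kappa(Q)).
\end{equation}

\medskip\noindent\textbf{Claim A.} \emph{Fix a compact subset of $\bT$ and $A\ge1$. There is $C$ with the following property. If a tilt path of duration $\ell$ stays in this subset, and the model is $(A,\eta)$-accurate at each of its points, then}
\begin{equation}\label{eq:prop}
\kappa(Q(\ell))\le e^{C(\ell+\eta)}\bigl\{\kappa(Q(0))+C\eta(\ell+\eta)\bigr\}.
\end{equation}

\noindent\emph{Proof.} Divide the path into $J=\lceil\ell/\eta\rceil$ pieces of duration at most $\eta$. Consider a piece from $Q$ to $Q'$. The tilts are bounded and Lipschitz, so for some numbers $|\alpha_g|\le\eta$,
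\begin{equation}\label{eq:step}
Q'_g(s')-Q_g(s')=\alpha_gQ_g(s')\bigl(w_g^Q(s')-v_g^Q\bigr)+O(\eta^2).
\end{equation}
Let $R\in\bT$ and $g\in\bU$. With operations taken coordinatewise on $\bS_g$, put
\[
\chi=R_g/Q_g-\one-\ln(R_g/Q_g).
\]
Then $\chi\ge0$, $Q_g\cdot\chi=\KL(Q_g,R_g)$, and
\[
\KL(Q'_g,R_g)=\KL(Q'_g,Q_g)+Q'_g\cdot\chi+(Q'_g-Q_g)\cdot(\one-R_g/Q_g).
\]
The first term is $O(\eta^2)$. The second is at most $(1+C\eta)\KL(Q_g,R_g)$, because $\chi\ge0$ and $Q_g'\le(1+C\eta)Q_g$. The third is $\alpha_g(Q_g-R_g)\cdot w_g^Q+O(\eta^2)$, by (\ref{eq:step}) and because $R_g/Q_g$ is bounded. All three estimates are uniform over $R\in\bT$.

Take $\mu$ as in (\ref{eq:acc}) at $Q$. The first inequality there implies $\mu(\bT)=1$. Integrating, and using Lemma \ref{lem:basic}(ii) and the second inequality, we obtain
\[
\int\KL(Q'_g,R_g)\,d\mu\le(1+C\eta)\int\KL(Q_g,R_g)\,d\mu+2A\eta(\eta+\kappa(Q))+C\eta^2.
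\]
Multiply by $m^{Q'}(g)\le(1+C\eta)m^Q(g)$ and sum over $g\in\bU$. By the first inequality in (\ref{eq:acc}),
\[
\kappa(Q')\le\int K_{Q'}(m^{Q'},R)\,d\mu\le(1+C\eta)\kappa(Q)+C\eta^2.
\]
Iterating $J$ times and using $J\eta\le\ell+\eta$ gives (\ref{eq:prop}). $\square$

\medskip\noindent\textbf{Claim B.} \emph{For each compact subset of $\bT$ there is $A$ such that, for $Q$ in this subset, $e(Q)<\eta\le1$ implies that the model is $(A,\eta)$-accurate at $Q$.}

\smallskip\noindent\emph{Proof.} Take an equilibrium $(\sigma,m,\mu)$ with $\|v^{\bar Q_\mu}-v^Q\|<\eta$. Then $\|\sigma-\sigma^Q\|\le C\eta$, so $e^{-C\eta}m^Q\le m\le e^{C\eta}m^Q$. Every minimizer $R$ of $K_Q(m,\cdot)$ therefore satisfies $K_Q(m^Q,R)\le e^{2C\eta}\kappa(Q)$. This gives (\ref{eq:acc}). $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:char}.}
Since equilibria exist, (b) implies (a).

Suppose (a) holds. Follow a Bellman tilt, forward or backward, for a finite time from a point of $\cQ\cap\bT$. Claims A and B apply for every $\eta\in(0,1]$, with $\kappa(Q(0))=0$. Letting $\eta\to0$ shows that the endpoint has zero misfit and so belongs to $\cQ$. This proves (c).

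Suppose (c) holds, and take an equilibrium $(\sigma,m,\mu)$ at $Q$. The derivative of $F=K_Q(m,\cdot)$ along $Y_g$ at a point $R\in\bT$ is
\begin{equation}\label{eq:foc}
Y_gF(R)=m(g)\,(R_g-Q_g)\cdot w_g^R.
\end{equation}
If $R$ minimizes $F$ over $\cQ$, then (c) forces (\ref{eq:foc}) to vanish for all $g\in\bU$. Lemma \ref{lem:basic}(ii), with $Q$ and $R$ exchanged, gives $v^R=v^Q$. Hence $w_g^R=w_g^Q$ and $(Q_g-R_g)\cdot w_g^Q=0$. The last equality is affine in $R$, so it also holds for $\bar Q_\mu$. Lemma \ref{lem:basic}(ii) now gives (b). $\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:brackets}.}
We drop the superscript $Q$ and write $\sigma_g=\sigma(x\mid s)$ for $g=(s,x)$.

\smallskip\emph{Step 1: The effect of a tilt on values.}
Let $P(s,s')=\sum_x\sigma(x\mid s)Q_{(s,x)}(s')$. Let $\gamma^s\ge0$ be column $s$ of $(I-\delta P)^{-1}$, and put $\gamma_g=\gamma^{s_g}$. Let
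\[
\tilde w_g=w_g-v_g\one,\qquad \tau_g=\sum_{s'}Q_g(s')\tilde w_g(s')^2 .
\]
Along $Y_g$ we have $\dot Q_g\cdot w_g=\tau_g$. Differentiating (\ref{eq:bellman}) shows that $(I-\delta P)\dot V$ equals $\sigma_g\tau_g$ at $s_g$ and zero elsewhere. Therefore
\begin{equation}\label{eq:YV}
Y_gV=\sigma_g\tau_g\gamma_g.
\end{equation}

\emph{Step 2: A flow toward deterministic transitions.}
Let $Q(t)$ be the trajectory of $\sum_{g\in\bU}Y_g$ from an arbitrary $Q(0)\in\bT$. By (\ref{eq:YV}), $V$ is nondecreasing along it. Being bounded, $V$ converges to some $V^\infty$. For $g\in\bU$ and $s',s''\in\bS_g$,
\[
\frac{d}{dt}\ln\frac{Q_g(s')}{Q_g(s'')}=w_g(s')-w_g(s'').
\]
So the probability of any outcome that does not maximize $\pi_g+\delta V^\infty$ on $\bS_g$ tends to zero. Passing to the limit in (\ref{eq:bellman}) gives $V^\infty=T^*V^\infty$, that is, $V^\infty=V^*$.

By Assumption \ref{A}(iii), the maximizer $s_g^*$ is unique, and $\epsilon_g=1-Q_g(s_g^*)$ is positive and tends to zero. For large $t$ we have $\tilde w_g(s_g^*)=O(\epsilon_g)$, while $-C\le\tilde w_g(s')\le-c$ at the other points of $\bS_g$. Consequently,
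\begin{equation}\label{eq:moments}
c\epsilon_g\le\tau_g\le C\epsilon_g,\qquad \sum_{s'}Q_g(s')\tilde w_g(s')^3\le-c\epsilon_g,
\end{equation}
and, for every $y\in\bR^{\bS}$,
\begin{equation}\label{eq:dev}
\sum_{s'}Q_g(s')\,|y(s')-Q_g\cdot y|\le C\epsilon_g\|y\|.
\end{equation}

\emph{Step 3: The brackets.}
Use as coordinates on $\bT$ the vectors $\ln Q_g\in\bR^{\bS_g}$, modulo constants. For an $\bR^{\bS}$-valued function $y$, let $y\,\partial_g$ be the vector field that moves the $g$th of these vectors in the direction $y$ restricted to $\bS_g$. In the original coordinates it is $\dot Q_g(s')=Q_g(s')(y(s')-Q_g\cdot y)$. In particular, $Y_g=w_g\partial_g$. Fields of this form with constant $y$ commute.

On the open set where all $\tau_g$ are positive, which contains $Q(t)$ for large $t$, define for distinct $g,h\in\bU$
\[
a_g=\frac1{\sigma_g\tau_g},\qquad X_g=a_gY_g,\qquad Z_{gh}=a_h\gamma_g\,\partial_h-a_g\gamma_h\,\partial_g.
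\]
By (\ref{eq:YV}), $X_gV=\gamma_g$. Hence
\[
[X_g,X_h]=(X_g\ln a_h)X_h-(X_h\ln a_g)X_g+\delta Z_{gh}.
\]
Since $\delta>0$, the brackets of length at most two have the same span as the fields $Y_g$ and $Z_{gh}$. Moreover, $Z_{gh}$ is a combination of those brackets with smooth coefficients. So the span of the brackets of length at most three contains
\begin{equation}\label{eq:third}
[X_g,Z_{gh}]=X_g(a_h\gamma_g)\,\partial_h-X_g(a_g\gamma_h)\,\partial_g-Z_{gh}(a_gw_g)\,\partial_g.
\end{equation}

Every linear functional $\psi$ on the tangent space can be written as $\psi(y\,\partial_g)=\varphi_g\cdot y/a_g$, where $\varphi_g\in\bR^{\bS}$ is supported on $\bS_g$ and $\varphi_g\cdot\one=0$. Suppose that $\psi$ annihilates the brackets of length at most three. Then $\varphi_g\cdot w_g=0$, and applying $\psi$ to (\ref{eq:third}) gives
\begin{equation}\label{eq:key}
(X_g\ln a_g)\,\varphi_g\cdot\gamma_h
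=(X_g\ln a_h)\,\varphi_h\cdot\gamma_g+\varphi_h\cdot X_g\gamma_g-\varphi_g\cdot X_g\gamma_h-\delta\,\varphi_g\cdot Z_{gh}V.
\end{equation}

\emph{Step 4: One term dominates.}
We evaluate everything at $Q(t)$ as $t\to\infty$. By (\ref{eq:moments}), $a_g$ is of order $1/\epsilon_g$. By (\ref{eq:dev}), $X_g$ and $Z_{gh}$ are then bounded in the original coordinates. The functions $V$, $\ln\sigma_g$ and $\gamma^s$ have bounded derivatives on $\bar\bT$, by Lemma \ref{lem:basic}(i). So their derivatives along these fields are bounded. Next, for all $g,h\in\bU$,
\[
X_g\tau_h=2\delta\sum_{s'}Q_h(s')\tilde w_h(s')\gamma_g(s')+\mathbf 1_{\{g=h\}}\,a_g\sum_{s'}Q_g(s')\tilde w_g(s')^3.
\]
The first term is $O(\epsilon_h)$ by (\ref{eq:dev}). Dividing by $\tau_h$ and using (\ref{eq:moments}), we find
\[
X_g\ln a_h=O(1)\quad\text{for }h\ne g,\qquad X_g\ln a_g\ge c\,a_g-C\to\infty.
\]

Suppose that the brackets of length at most three fail to span along a sequence of times tending to infinity. At each such time choose an annihilator with $\max_g\|\varphi_g\|=1$. The right side of (\ref{eq:key}) is bounded, so $\varphi_g\cdot\gamma_h\to0$ for all $h\ne g$. By Assumption \ref{A}(ii), $\varphi_g\cdot\gamma^s\to0$ for every $s\ne s_g$. The same holds for $s=s_g$, because $\sum_s\gamma^s=\one/(1-\delta)$ and $\varphi_g\cdot\one=0$. Thus $\varphi_g^\top(I-\delta P)^{-1}\to0$, and so $\varphi_g\to0$ for every $g$. This contradicts the normalization.

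\smallskip\emph{Step 5: Conclusion.}
We have shown that $Q(t)\in\bT^*$ for all large $t$. By (F1), the iterated brackets span at $Q(0)$, which was arbitrary. The set $\bT^*$ is open and nonempty. Its complement lies in the zero set of an analytic determinant that does not vanish identically on the connected set $\bT$. Hence the complement is null. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}.}
(ii) Let $E=\sup_{\cO}e$, and take $Q,Q'\in\cC$. By Lemma \ref{lem:brackets} and (F2), there is a tilt path in $\cO$ from $Q'$ to $Q$ with uniformly bounded duration. If $E<1$, apply Claims A and B on the closure of $\cO$ with $\eta\in(E,1]$, and let $\eta\downarrow E$. This gives $\kappa(Q)\le C(\kappa(Q')+E)$.

If $E\ge1$, let $\Lambda(R)=-\sum_{g\in\bU}\sum_{s'\in\bS_g}\ln R_g(s')$. Uniformly over $Q\in\cC$,
\[
c\Lambda(R)-C\le K_Q(m^Q,R)\le\Lambda(R).
\]
Minimizing over $\cQ$ gives $\kappa(Q)\le C(\kappa(Q')+1)$, which suffices.

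(i) Take $Q'\in\cO\cap\cQ$ and any $Q\in\cO$. A small connected neighborhood of a path in $\cO$ joining them forms a test region with $\cC=\{Q,Q'\}$. By (ii), $\kappa(Q)=0$, so $Q\in\cQ$. For $\cO=\bT$, which every model meets, compactness gives $\cQ=\bar\bT$. Conversely, the saturated model is harmless because the truth is its unique best fit. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:rate}.}
(i) Let $E=\sup_{\cO}e$ and $r=r(\cQ)\le1$. We may assume $E<1$ and $r>0$. Choose $Q\in\cC$ at distance $r$ from $\cQ$, and a nearest point $R\in\cQ$. Then $\kappa(Q)\ge cr^2$. Let $r_0$ be as in (F3). If $r>r_0$, then (\ref{eq:harnack}) gives $E\ge cr_0^2$, which suffices. If $r\le r_0$, there is a tilt path in $\cO$ from $R$ to $Q$ of duration at most $Cr^{1/3}$. Since $\kappa(R)=0$, Claims A and B with $\eta\downarrow E$ give
\[
r^2\le CE\,(r^{1/3}+E).
\]
Therefore $E\ge c\min\{r^{5/3},r\}=c\,r^{5/3}$.

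(ii) \emph{Brackets of length two do not suffice.} Choose an interior point $Q^0$ of $\cC$ at which all $\tau_g$ are positive. This is possible because each $\tau_g$ is analytic and, by (\ref{eq:moments}), not identically zero. Let $\Xi$ be a symmetric $n\times n$ matrix with $\Xi\one=0$, and let $\varphi_g^\top$ be row $s_g$ of $\Xi(I-\delta P)$, evaluated at $Q^0$. Then $\varphi_g\cdot\one=0$ and
\[
\varphi_g\cdot\gamma_h=\Xi(s_g,s_h)=\varphi_h\cdot\gamma_g.
\]
So the associated functional annihilates every $Z_{gh}$. These matrices form a space of dimension $n(n-1)/2>\#\bU$. Hence some nonzero $\Xi$ also satisfies the equations $\varphi_g\cdot w_g=0$ for all $g\in\bU$. By Assumption \ref{A}(ii), the resulting functional is nonzero. Thus (F4) applies at $Q^0$.

\smallskip\emph{The model.} In the coordinates of (F4), for small $\rho$, define
\[
\Phi=\sum_i(z_i/\rho^{\omega_i})^2,\qquad H=\{\Phi<1\},\qquad \cQ=\bar\bT\setminus H.
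\]
The closure of $H$ lies in $\cC$, so $\cQ$ meets $\cC$. The set $H$ contains the coordinate ball of radius $\rho^3$, so $r(\cQ)\ge c\rho^3$. It remains to bound all equilibrium errors by $C\rho^5$. There is no error at truths outside $H$.

Let $Q\in H$, let $(\sigma,m,\mu)$ be an equilibrium, and let $R$ minimize $F=K_Q(m,\cdot)$ over $\cQ$. On a fixed coordinate ball around $Q^0$, the second derivatives of $F$ are bounded, uniformly in $Q$ and $m$. One can leave $H$ from $Q$ by changing $z_N$ by at most $2\rho^3$. Hence $F(R)\le C\rho^6$, and $|R-Q|\le C\rho^3$. Since $F$ decreases strictly along the segment from $R$ to $Q$, the point $R$ lies on the boundary of $H$. So $\nabla F=\lambda\nabla\Phi$ at $R$ for some $\lambda\ge0$, with gradients taken in the coordinates $z$.

\smallskip\emph{The multiplier is at most $C\rho^6$.} Write $z=z(R)$. By minimality, every small $y$ with $\Phi(z+y)\ge1$ satisfies
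\begin{equation}\label{eq:soc}
0\le\lambda\nabla\Phi\cdot y+C|y|^2.
\end{equation}
Let $u$ be the $N$th unit vector. If $z_N\ne0$, take $y=-2z_Nu$. Then $\Phi(z+y)=1$ and $\nabla\Phi\cdot y=-|y|^2/\rho^6$, so (\ref{eq:soc}) gives $\lambda\le C\rho^6$. If $z_N=0$, then $\nabla\Phi\cdot u=0$. Take $y=tu-t^2\rho^{-6}\nabla\Phi/|\nabla\Phi|^2$. Then $\nabla\Phi\cdot y=-t^2/\rho^6$ and $\Phi(z+y)\ge1$. Letting $t\to0$ in (\ref{eq:soc}) gives the same bound.

\smallskip\emph{The error.} By (F4), $|Y_g\Phi|\le C/\rho$ at $R$. Hence $|Y_gF(R)|\le C\rho^5$, and (\ref{eq:foc}) gives $|(Q_g-R_g)\cdot w_g^R|\le C\rho^5$. Replacing $w_g^R$ by $w_g^Q$ changes this expression by $O(|R-Q|^2)=O(\rho^6)$. Averaging over $\mu$ and applying Lemma \ref{lem:basic}(ii) yields $\|v^{\bar Q_\mu}-v^Q\|\le C\rho^5$. $\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:exp}.}
Let $\mathcal B$ be the contraction defined by the right side of (\ref{eq:bayes}), and let $f_0(\mu)=v^{\bar Q_\mu}$. Writing $\mu'=B(g,s',\mu)$, we have
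\[
(\mathcal Bf_0-f_0)_g(\mu)=\delta\sum_{s'}\bar Q_{\mu,g}(s')\bigl\{V^{\bar Q_{\mu'}}(s')-V^{\bar Q_\mu}(s')\bigr\}.
\]
By Bayes' rule,
\[
\bar Q_{\mu,g}(s')\,(\bar Q_{\mu'}-\bar Q_\mu)=\int\bigl(R_g(s')-\bar Q_{\mu,g}(s')\bigr)(R-\bar Q_\mu)\,\mu(dR),
\]
which has norm at most $\Var(\mu)$. Since $Q\mapsto V^Q$ is Lipschitz, $\|\mathcal Bf_0(\mu)-f_0(\mu)\|\le C\,\Var(\mu)$.

The law of total variance gives $\sum_{s'}\bar Q_{\mu,g}(s')\Var(\mu')\le\Var(\mu)$. So if two functions differ by at most $b\,\Var(\mu)$ at every $\mu$, their images under $\mathcal B$ differ by at most $\delta b\,\Var(\mu)$. Thus $\|\mathcal B^{j+1}f_0(\mu)-\mathcal B^jf_0(\mu)\|\le C\delta^j\Var(\mu)$. Summing over $j$ proves the lemma. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:learn}.}
Fix $Q\in\bT$. Since $\mu_0(\bT)>0$, Bayes' rule is almost surely well defined at every date.

\smallskip\emph{Step 1: Frequencies.}
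Let $p_t(g,s')$ be the frequency with which pair $g$ is followed by state $s'$ in the first $t$ periods, and let $m_t(g)=\sum_{s'}p_t(g,s')$. By the strong law for bounded martingale differences, almost surely
\[
p_t(g,s')-m_t(g)Q_g(s')\to0,\qquad
m_t(s,x)-\frac1t\sum_{j<t}\mathbf 1_{\{s_j=s\}}\sigma_j(x\mid s)\to0.
\]
Fix a history with these properties. Let $m$ be a limit point of $(m_t)$, with state marginal $m(s)$. Then $m(s')=\sum_gm(g)Q_g(s')$ and $m(s,x)\ge\underline\sigma\,m(s)$. By full communication, $m$ is positive. It equals $m(\sigma,Q)$ for the strategy $\sigma(x\mid s)=m(s,x)/m(s)\ge\underline\sigma$. In particular, $m\ge c$, and
\begin{equation}\label{eq:freq}
\|\sigma-\sigma^Q\|\le C\limsup_{t\to\infty}\frac1t\sum_{j<t}\|\sigma_j-\sigma^Q\|.
\end{equation}
The constants are uniform over $Q$ in a compact subset of $\bT$.

\smallskip\emph{Step 2: Posteriors.}
We use a version of the argument of Berk (1966). Let
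\[
L_t(R)=-\sum_{g\in\bU}\sum_{s'\in\bS_g}p_t(g,s')\ln R_g(s'),
\]
so that $\mu_t(dR)\propto e^{-tL_t(R)}\mu_0(dR)$. Fix $R^*\in\cQ\cap\bT$. Then
\[
\int L_t\,d\mu_t\le-\frac1t\ln\int e^{-tL_t}\,d\mu_0\le L_t(R^*)+o(1).
\]
The first inequality says that the relative entropy of $\mu_t$ with respect to $\mu_0$ is nonnegative. The second holds because the functions $L_t$ are equicontinuous at $R^*$ and every neighborhood of $R^*$ has positive prior probability.

By Step 1, $p_t(g,s')/(m_t(g)Q_g(s'))\to1$ for $g\in\bU$ and $s'\in\bS_g$. All terms of $L_t$ are nonnegative, and $L_t(R^*)$ is bounded. So we may replace $p_t(g,s')$ by $m_t(g)Q_g(s')$ at both ends of the display, at a cost of $o(1)$. Subtracting the entropy terms, which do not depend on $R$, gives
\begin{equation}\label{eq:berk}
\int K_Q(m_t,R)\,\mu_t(dR)\le K_Q(m_t,R^*)+o(1).
\end{equation}

\emph{Step 3: Part (i).}
Take $R^*=Q$ in (\ref{eq:berk}). Pinsker's inequality gives $\int|R-Q|^2d\mu_t\to0$. Hence $\bar Q_{\mu_t}\to Q$ and $\Var(\mu_t)\to0$. Lemmas \ref{lem:basic} and \ref{lem:exp} give the result.

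\smallskip\emph{Step 4: Part (ii).}
It suffices to prove Claim B with $e_v$ in place of $e$ and, with default actions, with $e_\sigma$ in place of $e$. The proof of Theorem \ref{thm:main}(ii) then applies without change.

Suppose that the relevant error at $Q$ is below $\eta\le1$. Choose a history as in Step 1 on which the corresponding limit superior is below $\eta$. In both cases the right side of (\ref{eq:freq}) is at most $C\eta$. So $e^{-C\eta}m^Q\le m_t\le e^{C\eta}m^Q$ for all large $t$. Apply (\ref{eq:berk}) with a minimizer $R^*$ of $K_Q(m^Q,\cdot)$. For all large $t$,
\[
\int K_Q(m^Q,R)\,\mu_t(dR)\le e^{2C\eta}\kappa(Q)+\eta^2.
\]
This is the first inequality in (\ref{eq:acc}). It also implies
\[
\Var(\mu_t)\le\int|R-Q|^2d\mu_t\le C(\kappa(Q)+\eta^2).
\]
By Lemma \ref{lem:exp}, both $\|\hat v(\mu_t)-v^{\bar Q_{\mu_t}}\|$ and $\|\sigma_t-\sigma^{\bar Q_{\mu_t}}\|$ are at most $C(\kappa(Q)+\eta^2)$.

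In the case of $e_v$, there are infinitely many dates with $\|\hat v(\mu_t)-v^Q\|<\eta$. At any sufficiently late such date, the triangle inequality gives the second inequality in (\ref{eq:acc}). In the case of $e_\sigma$, there are infinitely many dates with $\|\sigma_t-\sigma^Q\|<\eta$. At a sufficiently late such date, $\|\sigma^{\bar Q_{\mu_t}}-\sigma^Q\|\le C(\eta+\kappa(Q))$, and Lemma \ref{lem:basic}(iii) gives the same conclusion.

\smallskip\emph{Step 5: Part (iii).}
If $\cO\subseteq\cQ$, then $e_\sigma=0$ on $\cO$ by (i). The converse follows from (ii), exactly as in the proof of Theorem \ref{thm:main}(i). $\square$

\end{document}
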